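# Herschel–Maxwell laws on Riemannian symmetric spaces: a Jordan-theoretic classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the hyperbolic plane, rotation invariance and independence of orthogonal coordinates lead to the density $(\cosh r)^{-a}$. Unlike the Gaussian density, it defines a positive-definite kernel. This work finds all solutions of these two postulates on symmetric spaces of non-compact type. The rank is arbitrary, the coordinate axis may be any totally geodesic submanifold, and neither a density nor moments are assumed. The postulates turn out to force a Jordan triple structure on the space. Up to products, the admissible spaces and axes are indexed by pairs of nodes of the Dynkin diagrams $A_n$, $D_n$ and $E_6$, and form seven classical families and three exceptional cases. In each case, the densities are powers of one explicit function, and all of them define positive-definite kernels.

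## 1. Introduction

Herschel and Maxwell obtained the normal distribution from two postulates: orthogonal coordinates are independent, and the law is invariant under rotations. Da Costa, Mostajeran, Ortega and Said [4, Section 7] carried this argument to the hyperbolic plane, using Lobachevsky coordinates along a geodesic axis. Assuming a continuous density, they arrived at the kernel

$$k(x,y)=(\cosh d(x,y))^{-a}. \tag{1.1}$$

They also treated real hyperbolic spaces, by imposing the postulates in every plane through the origin. They proved that (1.1) is positive-definite in dimension two for $a>1/2$, and in dimension three for integer $a$. A related kernel on all real hyperbolic spaces appears in [16, Section 6.2].

The Gaussian kernel $\exp(-\lambda d^2)$ is not positive-definite on three-dimensional hyperbolic space, for any $\lambda>0$ [4]. The postulates thus seem to select a better kernel than the Gaussian formula does. This raises a question.

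*Which symmetric spaces admit a solution of the Herschel–Maxwell postulates, and does a solution always give a positive-definite kernel?*

The present work answers it for spaces of non-compact type. Section 2 formulates the postulates for an arbitrary totally geodesic axis, and states that they imply the existence of a smooth density. Section 3 contains the classification (Theorem 3.1) and the positive-definiteness result (Theorem 3.2). Section 4 gives examples and two consequences. First, the space of $n\times n$ real positive-definite matrices of unit determinant admits a solution exactly when $n=2$ or $4$. Second, on an irreducible space, the Fréchet mean of a non-degenerate sample of independent isotropic points is never independent of the residuals. The proofs are in Section 5, and Appendix A treats axes which split as products.

The laws and kernels in the answer are classical. On matrix balls, the laws are Hua's measures [8], or matrix $t$-distributions [5], and their factorisation underlies the usual computation of their normalising constants. Compact analogues of this factorisation are developed in [14]. The kernels are Berezin kernels [2, 15, 18], and their positive-definiteness will be deduced from a theorem of Faraut and Korányi [6].

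The main contribution is the converse: there are no other laws, spaces or axes. To my knowledge, this was known only in the real hyperbolic cases of [4], under the density assumption. A linear analogue, with invariance under an irreducible group of rotations, is given in [1]. The proof here uses no list of totally geodesic submanifolds. Instead, it constructs a Jordan triple product from the fourth derivative of the log-density. Spaces of compact type, and spaces with a Euclidean factor, are not considered.

## 2. Lobachevsky coordinates

Let $M=G/H$ be a symmetric space of non-compact type with origin $o$. Here $G$ is connected and semisimple, with finite centre and no compact factors. Write $\mathfrak g=\mathfrak h\oplus\mathfrak p$ for the Cartan decomposition, so that $\mathfrak h=[\mathfrak p,\mathfrak p]$. The $H$-invariant subspaces of $\mathfrak p$ are the sums of tangent spaces to irreducible factors of $M$ [7].

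An *axis* is a complete connected totally geodesic submanifold $L\ni o$, other than $\{o\}$ and $M$. Its tangent space $\mathfrak u\subset\mathfrak p$ is a Lie triple system. Let $\mathfrak v$ be the orthogonal complement of $\mathfrak u$ in $\mathfrak p$, and $P$ the orthogonal projection onto $\mathfrak u$. By [13], the map

$$\mathfrak u\times\mathfrak v\to M,\qquad (u,v)\mapsto x=e^ue^v\cdot o \tag{2.1}$$

is a diffeomorphism. The point $\pi(x)=e^u\cdot o$ is the foot of the perpendicular from $x$ to $L$, and $v$ is that perpendicular, parallel transported to $o$. Call $(u,v)$ the *Lobachevsky coordinates* of $x$. In the hyperbolic plane, they are the coordinates of [4].

**Definition 2.1.** A *Herschel–Maxwell law* for $(M,L)$ is a Borel probability measure on $M$, other than the point mass $\delta_o$, such that

- **(P1)** the coordinates $u$ and $v$ are independent;
- **(P2)** the measure is $H$-invariant.

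A *Pythagorean function* is a continuous $H$-invariant function $f:M\to(0,\infty)$ such that

$$f(e^ue^v\cdot o)=f(e^u\cdot o)\,f(e^v\cdot o)\qquad\text{for all } u\in\mathfrak u,\ v\in\mathfrak v. \tag{2.2}$$

Call the axis *essential* if $0$ and $\mathfrak p$ are the only subspaces of $\mathfrak p$ invariant under both $H$ and $P$. This means that the pair $(M,L)$ is not a product, and it is automatic when $M$ is irreducible. The general case reduces to this one (Appendix A).

**Proposition 2.2.** *Let $L$ be essential. Let $\mu$ be an $H$-invariant Radon measure, not a multiple of $\delta_o$, which is a product measure in the coordinates (2.1). Then $\mu$ is a constant multiple of $f\,\mathrm{vol}$, where $f$ is a smooth Pythagorean function. Moreover, every Pythagorean function is smooth.*

The proof is given in Section 5.2.

## 3. The Herschel–Maxwell theorem

### 3.1. Jordan triple systems

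Let $V$ be a Euclidean space with a trilinear product $\{x,y,z\}=D(x,y)z$, symmetric in $x$ and $z$, such that $D(x,y)^*=D(y,x)$. Call a linear map $T$ *structural* if

$$T\{x,y,z\}=\{Tx,y,z\}-\{x,T^*y,z\}+\{x,y,Tz\}. \tag{3.1}$$

Structural maps form a Lie algebra. The space $V$ is a *positive Jordan triple system* if every $D(x,y)$ is structural and the trace form $\operatorname{tr}D(x,y)$ is positive-definite. Such a system is a direct sum of simple ideals. For simple $V$, the following facts are standard; see [12, §§3, 4, 11], [17, Chapter I] and [3].

**(J1)** Every element has a singular value decomposition $\sum_{i=1}^r t_ic_i$, where the $c_i$ are orthogonal primitive tripotents ($\{c_i,c_i,c_i\}=2c_i$). The number $\gamma=\operatorname{tr}D(c_i,c_i)$ depends only on $V$.

**(J2)** The ball $\mathcal D=\{\max_i|t_i|<1\}$ is a Riemannian symmetric space. Its metric at $0$ is the trace form, and its Lie triple product is

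$$[[x,y],z]=\{x,y,z\}-\{y,x,z\}. \tag{3.2}$$

Its exponential map sends $\sum t_ic_i$ to $\sum\tanh(t_i)c_i$, and maps each subtriple into itself.

**(J3)** Put $Q(z)w=\frac12\{z,w,z\}$ and $N(z,w)=\det(1-D(z,w)+Q(z)Q(w))$. On $\mathcal D\times\mathcal D$, this function is positive and symmetric. It satisfies $N(gz,gw)=\det g'(z)\,N(z,w)\det g'(w)$ for every transvection $g$, and $N(z,z)=\prod(1-s_i^2)^\gamma$ for $z=\sum s_ic_i$. The volume measure is proportional to $N(z,z)^{-1/2}dz$.

**(J4)** (Kantor–Koecher–Tits construction.) There is a real simple graded Lie algebra $\mathfrak s=\mathfrak s_{-1}\oplus\mathfrak s_0\oplus\mathfrak s_1$, with a Cartan involution $\tau$ reversing the grading, such that $V=\mathfrak s_1$ and $\{x,y,z\}=-[[x,\tau y],z]$. The algebra $\mathfrak s_0$ is that of the structural maps, on which $\tau T=-T^*$. Conversely, every such graded algebra gives a simple positive system.

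The role of $\cosh r$ is played by the function

$$\Delta\Big(\sum\tanh(t_i)c_i\Big)=\prod_{i=1}^r\cosh t_i,\qquad\text{that is,}\qquad \Delta(z)=N(z,z)^{-1/(2\gamma)}. \tag{3.3}$$

### 3.2. Statement of the results

**Theorem 3.1 (Herschel–Maxwell theorem).** *For an essential axis $L$ of $M$, the following are equivalent.*

1. *There is a Herschel–Maxwell law.*
2. *There is a non-constant Pythagorean function.*
3. *The space $\mathfrak p$ carries a simple positive Jordan triple product satisfying (3.2), whose trace form is proportional to the metric, and for which*
$$\{\mathfrak u,\mathfrak v,\mathfrak u\}=\{\mathfrak v,\mathfrak u,\mathfrak v\}=0. \tag{3.4}$$
4. *The submanifold $L^\perp=\exp(\mathfrak v)\cdot o$ is totally geodesic, and $(M,L,L^\perp)$ appears in Table 1, up to homothety and exchange of $L$ with $L^\perp$.*

*In this case, identify $M$ with $\mathcal D$. The Pythagorean functions are exactly the real powers of $\Delta$. The Herschel–Maxwell laws are exactly the probability measures*

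$$\mu_a(dx)\propto\Delta(x)^{-a}\,\mathrm{vol}(dx),\qquad a>a_0. \tag{3.5}$$

**Table 1.** Here $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$ has real dimension $\delta$, and $\mathcal B_{p,q}(\mathbb F)$ is the operator-norm unit ball of $\mathbb F^{p\times q}$. The integers satisfy $p,q_1,q_2\ge1$, $q=q_1+q_2$ and $n\ge3$. The symbols $\mathbb O$, $\mathbb O_s$, $\mathbb O_{\mathbb C}$ denote the division, split and complex octonions.

| | $\mathfrak s$ | $\mathfrak p$ | $M$ | $L$ and $L^\perp$ | $a_0$ |
|---|---|---|---|---|---|
| 1 | $\mathfrak{sl}(p+q,\mathbb F)$ | $\mathbb F^{p\times q}$ | $\mathcal B_{p,q}(\mathbb F)$ | $\mathcal B_{p,q_1}(\mathbb F)$, $\mathcal B_{p,q_2}(\mathbb F)$ | $\delta(p+q)-2$ |
| 2 | $\mathfrak{so}(n+1,n+1)$ | $\mathbb R^{n,n}$ | $\mathbb R\mathrm H^n\times\mathbb R\mathrm H^n$ (equal curvatures) | diagonal, antidiagonal | $2n-2$ |
| 3 | $\mathfrak{so}(n+1,n+1)$ | $\mathrm{Alt}_{n+1}(\mathbb R)$ | $SO(n+1,\mathbb C)/SO(n+1)$ | $SO(n,\mathbb C)/SO(n)$, $\mathbb R\mathrm H^n$ | $2n-2$ |
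| 4 | $\mathfrak{so}(2n+2,\mathbb C)$ | $\mathbb C^{2n}$ | $SO_0(2,2n)/SO(2)SO(2n)$ | both $\mathbb C\mathrm H^n$ | $4n-2$ |
| 5 | $\mathfrak{so}(2n+2,\mathbb C)$ | $\mathrm{Alt}_{n+1}(\mathbb C)$ | $SO^*(2n+2)/U(n+1)$ | $SO^*(2n)/U(n)$, $\mathbb C\mathrm H^n$ | $4n-2$ |
| 6 | $\mathfrak e_{6(-26)}$ | $\mathbb O^{1\times2}$ | $\mathbb O\mathrm H^2$ | both $\mathbb O\mathrm H^1$ | $22$ |
| 7 | $\mathfrak e_{6(6)}$ | $\mathbb O_s^{1\times2}$ | $Sp(2,2)/Sp(2)Sp(2)$ | both $\mathbb R\mathrm H^4\times\mathbb R\mathrm H^4$ | $10$ |
| 8 | $\mathfrak e_6(\mathbb C)$ | $\mathbb O_{\mathbb C}^{1\times2}$ | $E_{6(-14)}/Spin(10)U(1)$ | both $SO_0(2,8)/SO(2)SO(8)$ | $22$ |

In rows 1, 6, 7 and 8, the splitting $\mathfrak u\oplus\mathfrak v$ divides a matrix into two groups of columns. In rows 2 and 4, the summands are maximal isotropic subspaces for the quadratic form on $\mathfrak p$. In rows 3 and 5, one summand consists of the skew-symmetric matrices supported on the first row and column.

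**Theorem 3.2.** *Let $L$ be essential, and let $f$ be the smooth density of a Herschel–Maxwell law. Then the invariant kernel $k_f(g_1\cdot o,g_2\cdot o)=f(g_1^{-1}g_2\cdot o)$ is positive-definite.*

This kernel is real, continuous and integrable, and it vanishes at infinity. By [16, Theorem 4.1], its reproducing kernel Hilbert space is therefore dense in $C_0(M)$.

## 4. Basic examples

### 4.1. Hyperbolic spaces

In rank one, $\Delta(x)=\cosh d(o,x)$ after scaling the metric. Thus (1.1) is the Herschel–Maxwell kernel of every rank-one space. The admissible axes are the hyperbolic subspaces over the same division algebra. For instance, $\mathbb C\mathrm H^1\subset\mathbb C\mathrm H^2$ is admissible and $\mathbb R\mathrm H^2\subset\mathbb C\mathrm H^2$ is not.

By Table 1, an essential geodesic axis is admissible only in real hyperbolic space. By (3.3), a Herschel–Maxwell kernel is a distance kernel only in rank one.

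### 4.2. Matrix balls

Write $z=(z_1,z_2)\in\mathcal B_{p,q}(\mathbb F)$. The foot of the perpendicular is $(z_1,0)$, and $e^v\cdot o=(0,w)$ with $w=(1-z_1z_1^*)^{-1/2}z_2$. Here $\Delta(z)=\det(1-zz^*)^{-1/2}$, and (2.2) is the familiar identity

$$\det(1-zz^*)=\det(1-z_1z_1^*)\det(1-ww^*).$$

The law can depend on the axis. The space $\mathcal B_{2,2}(\mathbb H)$ occurs again in row 7, with the diagonal matrices as axis. For that axis, $\Delta(g\cdot o)=\frac14\operatorname{tr}(gg^*)$, where $g\in Sp(2,2)$.

### 4.3. Positive-definite matrices

**Corollary 4.1.** *The space of $n\times n$ positive-definite matrices over $\mathbb F$ with unit determinant has a Herschel–Maxwell law for some axis if and only if $n=2$, or $n=4$ and $\mathbb F\ne\mathbb H$.*

*Proof.* This space is irreducible, with root system $A_{n-1}$ and multiplicity $\delta$. The root data of the spaces in Table 1 are listed in Section 5.3.3. Type $A$ occurs there only as $A_1$, for real hyperbolic spaces, and as $A_3=D_3$, for $\mathcal B_{3,3}(\mathbb R)\simeq SL(4,\mathbb R)/SO(4)$ and $SO(6,\mathbb C)/SO(6)\simeq SL(4,\mathbb C)/SU(4)$. ∎

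### 4.4. Fréchet means

Let $M_0=G_0/H_0$ be irreducible and $k\ge2$. The diagonal is an essential axis of $M_0^k$. The foot of $(x_1,\dots,x_k)$ is given by the Fréchet mean $\bar x$, and $v$ is the list of residuals $\mathrm{Exp}_{\bar x}^{-1}(x_j)$, parallel transported to $o$. For independent Euclidean samples, independence of mean and residuals characterises the normal law, a fact which goes back to [9] for $k=2$.

**Corollary 4.2.** *Suppose that the law of $(x_1,\dots,x_k)$ is $H_0^k$-invariant and is not a point mass. Then $\bar x$ is independent of the residuals if and only if $k=2$, $M_0=\mathbb R\mathrm H^n$ for some $n\geq 2$, and, in curvature $-1$, the joint density is proportional to*

$$\big(\cosh d(o,x_1)+\cosh d(o,x_2)\big)^{-a},\qquad a>2n-2.$$

*In particular, this never happens when the $x_j$ are independent.*

*Proof.* The reducible spaces in Table 1 are those of row 2, row 3 with $n=3$, and $\mathcal B_{2,2}(\mathbb R)$. These are the spaces $\mathbb R\mathrm H^n\times\mathbb R\mathrm H^n$ with $n\ge2$. The hyperbolic median formula

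$$\tfrac12\big(\cosh d(o,x_1)+\cosh d(o,x_2)\big)=\cosh d(o,\bar x)\,\cosh\tfrac12d(x_1,x_2)$$

shows that its left-hand side is Pythagorean. It equals $\cosh t_1\cosh t_2$, where the distances $d(o,x_j)$ are $|t_1\pm t_2|$. Theorem 3.1 gives the result. ∎

## 5. Proofs of the main results

### 5.1. Notation

Throughout this section, $L$ is essential.

- Extend the metric to a scalar product on $\mathfrak g$ such that $\mathfrak h\perp\mathfrak p$, and such that $\operatorname{ad}x$ is symmetric for $x\in\mathfrak p$ and skew-symmetric for $x\in\mathfrak h$.
- Put $\mathfrak l=[\mathfrak u,\mathfrak u]\oplus\mathfrak u$. Its orthogonal complement $\mathfrak l^\perp=(\mathfrak l^\perp\cap\mathfrak h)\oplus\mathfrak v$ is invariant under $\operatorname{ad}\mathfrak l$.
- Let $G_L$ and $H_L$ be the connected subgroups with Lie algebras $\mathfrak l$ and $[\mathfrak u,\mathfrak u]$. If $g\in G_L$, then $ge^u=e^{u'}h$ with $h\in H_L$, and $g\cdot(u,v)=(u',\operatorname{Ad}(h)v)$. Hence $\mathrm{vol}_L\otimes\nu$ is $G_L$-invariant for every $H_L$-invariant measure $\nu$ on $\mathfrak v$. Comparison with $\nu=dv$ shows that $\mathrm{vol}=\mathrm{vol}_L\otimes j(v)dv$ for a smooth $j>0$. So the volume is a product measure.
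- For $Y\in\mathfrak g$, let $Y^\#$ be its Killing field. When $T_{g\cdot o}M$ is identified with $\mathfrak p$ by means of $g$, the value of $Y^\#$ is the $\mathfrak p$-component of $\operatorname{Ad}(g^{-1})Y$. Its covariant derivative is $\operatorname{ad}$ of the $\mathfrak h$-component.

Since $L$ is essential, a symmetric operator on $\mathfrak p$ commuting with $H$ and $P$ is scalar. Also, $\mathfrak h$ and $\mathfrak u$ generate $\mathfrak g$, because the $H$-span of $\mathfrak u$ is $P$-invariant.

### 5.2. Proof of Proposition 2.2

The idea is that rotations about $o$ move the foot of the perpendicular in every direction along $L$. For $Z\in\mathfrak h$, let $w_Z(u,v)\in\mathfrak u$ be the vector $d\pi(Z^\#)$ at $e^ue^v\cdot o$, translated to $o$ by $e^{-u}$.

**Lemma 5.1.** *If $\xi\in\mathfrak u$ is orthogonal to $w_Z(u,v)$ for all $Z\in\mathfrak h$, then $[v,\xi]=0$.*

*Proof.* Translation by $e^{-u}$ moves the point to $(0,v)$ and replaces $Z$ by $\cosh(\operatorname{ad}u)Z-\sinh(\operatorname{ad}u)Z$. At $(0,v)$, the differential of (2.1) is

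$$(\dot u,\dot v)\mapsto\cosh(\operatorname{ad}v)\dot u+\frac{\sinh\operatorname{ad}v}{\operatorname{ad}v}\dot v.$$

Equate this to the value of the Killing field, multiply by $\operatorname{ad}v/\sinh\operatorname{ad}v$, and apply $P$. With $C=\operatorname{ad}v\coth\operatorname{ad}v$, this gives

$$PC\,w_Z=-P\big(C\sinh(\operatorname{ad}u)+\operatorname{ad}v\,\cosh(\operatorname{ad}u)\big)Z.$$

Since $C$ is positive-definite, $\xi=PC\eta$ for some $\eta\in\mathfrak u$. Taking adjoints, the hypothesis becomes

$$[v,\eta]=-\tanh(\operatorname{ad}u)\,C\eta.$$

Project onto $\mathfrak l^\perp$, which contains $[v,\eta]$, and use $(1-P)\eta=0$. With $\Lambda(t)=\coth t-1/t$, one obtains

$$[v,\eta]=-\tanh(\operatorname{ad}u)\,(1-P)\,\Lambda(\operatorname{ad}v)\,[v,\eta].$$

On the real line, $|\tanh|<1$ and $|\Lambda|<1$. Hence $[v,\eta]=0$. It follows that $C\eta=\eta$, so $\xi=\eta$. ∎

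**Lemma 5.2.** *Let $S\neq\{o\}$ be a non-empty $H$-invariant subset of $M$ which is a product $S_1\times S_2$ in the coordinates (2.1). Then no non-zero element of $\mathfrak u$ commutes with all of $S_2$. In particular, taking $S=M$, no non-zero element of $\mathfrak u$ commutes with $\mathfrak v$.*

*Proof.* Let $\mathfrak u_0=\{\xi\in\mathfrak u:[\xi,S_2]=0\}$, and let $\mathfrak u_1$ be its orthogonal complement in $\mathfrak u$. Both are $H_L$-invariant, since $S_2$ is. They commute, because $|[u_0,u_1]|^2=\langle u_1,[u_0,[u_0,u_1]]\rangle=0$ for $u_i\in\mathfrak u_i$.

The vectors of $\mathfrak p$ which are orthogonal to $\mathfrak u_0$ and commute with it form a Lie triple system $\mathfrak c$ containing $\mathfrak u_1$ and $S_2$. Therefore $S\subset\exp(\mathfrak u_0+\mathfrak c)\cdot o$. Let $\mathfrak p'\subset\mathfrak u_0+\mathfrak c$ be the span of $\{x\in\mathfrak p:e^x\cdot o\in S\}$. It is non-zero and $H$-invariant. It thus defines splittings $\mathfrak p=\mathfrak p'\oplus\mathfrak p''$ and $M=M'\times M''$.

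The algebra $[\mathfrak p',\mathfrak p']\subset[\mathfrak u_0,\mathfrak u_0]+[\mathfrak c,\mathfrak c]$ preserves $\mathfrak u_0$, and $\mathfrak h$ acts on $\mathfrak p'$ through this algebra. So $\mathfrak u_0\cap\mathfrak p'$ is an $H$-invariant subspace of $\mathfrak u$, and must vanish. Then $[[\mathfrak p',\mathfrak p'],\mathfrak u_0]\subset\mathfrak u_0\cap\mathfrak p'=0$, which means that $\mathfrak u_0\subset\mathfrak p''$.

Since $S\subset M'\times\{o\}$, the $\mathfrak p''$-components satisfy $u''=-v''$ for all $(u,v)\in S_1\times S_2$. Thus $u''$ is constant on $S_1$, and $w_Z(u,v)\in\mathfrak p'$ for $(u,v)\in S$. By Lemma 5.1, the span of these vectors contains $\mathfrak u_1$. Hence $\mathfrak u_1\subset\mathfrak p'$.

It follows that $P$ preserves $\mathfrak p'$. So $\mathfrak p'=\mathfrak p$ and $\mathfrak u_0=0$. ∎

Now let $\nu$ be a non-zero Radon measure on a connected manifold. Call a smooth vector field $X$ *admissible* for $\nu$ if there is a smooth function $m$ with $\int X\chi\,d\nu=\int m\chi\,d\nu$ for all test functions $\chi$. Admissible fields are closed under sums, brackets and multiplication by smooth functions.

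If admissible fields span every tangent space, then $\nu$ has a smooth positive density. Indeed, in any small chart, $\partial_i\nu=m_i\nu$ as distributions, with $m_i$ smooth. Induction in local Sobolev spaces shows that $\nu$ is smooth. Its density solves a linear differential equation along each curve, so its zero set is open and closed, hence empty.

Write $\mu=\mu_1\otimes\mu_2$, with support $S_1\times S_2$. For $Z\in\mathfrak h$ and test functions $\chi(u)$, $\psi(v)$, invariance gives $\int Z^\#(\chi\psi)\,d\mu=0$. Integrating first in $v$ shows that

$$X_{Z,\psi}(u)=\int w_Z(u,v)\,\psi(v)\,\mu_2(dv)$$

defines an admissible field for $\mu_1$ on $L$. Letting $\psi$ concentrate at a point of $S_2$, one sees that the span of these fields at any $u$ contains $w_Z(u,v)$ for all $Z\in\mathfrak h$ and $v\in S_2$. By Lemmas 5.1 and 5.2, this span is $\mathfrak u$. So $\mu_1=\rho\,\mathrm{vol}_L$, with $\rho$ smooth and positive.

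The measure $\mu_2$ is $H_L$-invariant, as one sees by restricting $u$ to a large ball centred at $0$. Hence $\mu$ is $\rho$ times a $G_L$-invariant measure, and the Killing fields of $\mathfrak u$ are admissible for $\mu$. So are those of $\mathfrak h$, and therefore those of all of $\mathfrak g$. Thus $\mu$ has a smooth positive density. Since $\mu$ and $\mathrm{vol}$ are both product measures, this density satisfies (2.2) once it is divided by its value at $o$.

The last assertion follows by applying the first to $f\,\mathrm{vol}$. ∎

### 5.3. Proof of Theorem 3.1

#### 5.3.1. The only-if part

Since $M$ has infinite volume, Proposition 2.2 gives (1) ⇒ (2). The next three lemmas prove (2) ⇒ (3), together with uniqueness.

Let $\phi$ be the logarithm of a Pythagorean function, and write $\phi(x)=\phi(e^x\cdot o)$ for $x\in\mathfrak p$. Then $\phi$ is smooth, and

$$\phi(e^ue^v\cdot o)=\phi(u)+\phi(v). \tag{5.1}$$

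One has $\phi(0)=0$, and $d\phi(0)=0$ by $H$-invariance. The Hessian at $o$ commutes with $H$, and with $P$ by (5.1). It is therefore a scalar $\lambda$. Let $\zeta(x)$ denote the Euclidean gradient of $\phi$ on $\mathfrak p$.

**Lemma 5.3.** *Let $\mathfrak a$ be a maximal Abelian subspace of $\mathfrak u$. For $u\in\mathfrak a$, one has $\zeta(u)\in\mathfrak a$ and*

$$\operatorname{ad}\zeta(u)=\lambda\tanh(\operatorname{ad}u)\qquad\text{on }\mathfrak l^\perp. \tag{5.2}$$

*If $\lambda=0$, then $\phi=0$.*

*Proof.* Let $\zeta'$ and $A$ be the Riemannian gradient and Hessian of $\phi$ at $e^u\cdot o$, translated to $o$ by $e^{-u}$. The curve $t\mapsto e^ue^{tv}\cdot o$ is a geodesic, so (5.1) gives

$$\zeta'\in\mathfrak u,\qquad \langle Av,v\rangle=\lambda|v|^2\quad\text{for } v\in\mathfrak v.$$

The gradient is orthogonal to the $H$-orbit, whose tangent space is $\sinh(\operatorname{ad}u)\mathfrak h$. Hence $[u,\zeta']=0$, and $\zeta(u)=\frac{\sinh\operatorname{ad}u}{\operatorname{ad}u}\zeta'=\zeta'$. This vector lies in $\mathfrak a$ for generic $u\in\mathfrak a$, and by continuity for all $u\in\mathfrak a$.

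For $Z\in\mathfrak h$, the field $Z^\#$ commutes with $\operatorname{grad}\phi$. In terms of covariant derivatives at $e^u\cdot o$, this says

$$A\sinh(\operatorname{ad}u)Z=[\zeta(u),\cosh(\operatorname{ad}u)Z].$$

Let $Z+v\in\mathfrak l^\perp$, with $Z\in\mathfrak h$ and $v\in\mathfrak v$, be a weight vector for $\mathfrak a$ of weight $\beta\ne0$. Then $v\ne0$, and $[y,Z]=\beta(y)v$, $[y,v]=\beta(y)Z$ for $y\in\mathfrak a$. Pairing the last display with $v$ gives $\lambda\sinh\beta(u)=\beta(\zeta(u))\cosh\beta(u)$. This proves (5.2).

If $\lambda=0$, then (5.2) and Lemma 5.2 give $\zeta=0$ on $\mathfrak u$, so $\phi=0$ on $L$. By (5.1), $\phi$ is then invariant under $G_L$ as well as $H$. It is therefore constant. ∎

The functions $\phi$ form a vector space, on which $\phi\mapsto\lambda$ is linear and injective. Thus *all Pythagorean functions are powers of any non-constant one*.

Assume (2) from now on, and normalise $\phi$ so that $\lambda=1$. Write its Taylor expansion as

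$$\phi(x)=\tfrac12|x|^2+\phi_3(x)-\tfrac1{12}F(x,x,x,x)+O(|x|^5),$$

where $\phi_3$ is cubic and $F$ is a symmetric $H$-invariant four-linear form. Define $x^{(3)}$ by $\langle x^{(3)},y\rangle=F(x,x,x,y)$. The cubic terms of (5.2) give, for $u\in\mathfrak u$,

$$u^{(3)}\in\mathfrak u,\qquad\operatorname{ad}u^{(3)}=(\operatorname{ad}u)^3\quad\text{on }\mathfrak l^\perp. \tag{5.3}$$

Write $e^ue^v\cdot o=e^W\cdot o$. The map $W$ is odd in $(u,v)$, so $W-u-v$ is of order three. The standard expansion of the squared distance between $e^{-u}\cdot o$ and $e^v\cdot o$ gives $|W|^2=|u|^2+|v|^2+\frac13|[u,v]|^2$, up to terms of order at least five. Comparing quartic terms in (5.1) yields

$$F(u,u,u,v)=F(u,v,v,v)=0,\qquad F(u,u,v,v)=\tfrac13|[u,v]|^2.$$

By polarisation,

$$F(\mathfrak u,\mathfrak v,\mathfrak v,\mathfrak v)=0,\qquad F(u,u,x,v)=\tfrac13\langle x,(\operatorname{ad}u)^2v\rangle\quad\text{for all }x\in\mathfrak p. \tag{5.4}$$

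**Lemma 5.4.** *The space $\mathfrak v$ is a Lie triple system.*

*Proof.* Fix $\mathfrak a$ as in Lemma 5.3, and let $\pm\beta_1,\dots,\pm\beta_k$ be its distinct non-zero weights on $\mathfrak l^\perp$. They span $\mathfrak a^*$ by Lemma 5.2.

They are also linearly independent. Indeed, a relation $\sum b_i\beta_i=0$, evaluated at $\zeta(u)$, gives $\sum b_i\tanh\beta_i(u)=0$ by (5.2). Restrict this to a line on which the $|\beta_i|$ are distinct and non-zero. If some $b_i\neq0$, the term with the largest $|\beta_i|$ among those present has a complex pole which no other term has, a contradiction.

So $(\beta_i)$ has a dual basis in $\mathfrak a$. Letting $\mathfrak a$ vary, one sees that $\mathfrak u$ is spanned by vectors $\xi$ such that $\operatorname{ad}\xi$ has only the eigenvalues $0,\pm1$ on $\mathfrak l^\perp$.

Fix such a $\xi$, and let $\mathfrak g_j$ be the eigenspaces of $\operatorname{ad}\xi$. Then $\mathfrak v=\mathfrak v_0\oplus\mathfrak v_1$, with $\mathfrak v_0\subset\mathfrak g_0$ and $\mathfrak v_1\subset\mathfrak g_1+\mathfrak g_{-1}$. Take $Z\in[\xi,\mathfrak v]$. Since $Z\in\mathfrak g_1+\mathfrak g_{-1}$, parity gives $[Z,\mathfrak v_i]\perp\mathfrak v_i$ for $i=0,1$. For $v_i\in\mathfrak v_i$, invariance of $F$ under $Z\in\mathfrak h$ gives

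$$2F([Z,\xi],\xi,v_0,v_1)+F(\xi,\xi,[Z,v_0],v_1)+F(\xi,\xi,v_0,[Z,v_1])=0.$$

Here $[Z,\xi]\in\mathfrak v$. By (5.4), the first and third terms vanish, and the second is $\frac13\langle[Z,v_0],v_1\rangle$. As $\operatorname{ad}Z$ is skew-symmetric, it follows that $[Z,\mathfrak v]\perp\mathfrak v$.

Thus $[[\mathfrak u,\mathfrak v],\mathfrak v]\perp\mathfrak v$. By the symmetries of the curvature tensor, $[[\mathfrak v,\mathfrak v],\mathfrak v]\perp\mathfrak u$. ∎

So $L^\perp$ is also an essential axis; in the terminology of [11], $L$ is reflective. The function $g\cdot o\mapsto\phi(g^{-1}\cdot o)$ satisfies (5.1) for $L^\perp$, and has the same $\lambda$ and $F$. *Everything proved so far therefore holds with $\mathfrak u$ and $\mathfrak v$ exchanged.*

**Lemma 5.5.** *Condition (3) holds for the product defined by*

$$\langle\{x,y,z\},w\rangle=2F(x,y,z,w)+\tfrac13\big\langle[[x,y],z]+[[z,y],x],\,w\big\rangle. \tag{5.5}$$

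*Proof.* **Multiplication rules.** The product is $H$-invariant and symmetric in $x,z$. The Jacobi identity gives (3.2), and the curvature symmetries give $D(x,y)^*=D(y,x)$. By (5.4),

$$\{u,v,u\}=\tfrac23(\operatorname{ad}u)^2v+\tfrac23[[u,v],u]=0.$$

Polarising, and exchanging $\mathfrak u$ with $\mathfrak v$, proves (3.4). Taking adjoints in (3.4) gives

$$\{\mathfrak u,\mathfrak u,\mathfrak u\}+\{\mathfrak v,\mathfrak v,\mathfrak u\}\subset\mathfrak u,\qquad\{\mathfrak v,\mathfrak v,\mathfrak v\}+\{\mathfrak u,\mathfrak u,\mathfrak v\}\subset\mathfrak v. \tag{5.6}$$

Let $\mathfrak m=[\mathfrak u,\mathfrak v]$. For $x$ in one of the summands $\mathfrak u,\mathfrak v$, let $R_x$ be $\operatorname{ad}x$, viewed as a map from the other summand to $\mathfrak m$. Its adjoint is $\operatorname{ad}x|_{\mathfrak m}$. By Lemma 5.2, $x\mapsto R_x$ is injective. For $x_1,x_2,x_3$ in one summand and $y$ in the other,

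$$\{x_1,x_2,y\}=R_{x_1}^*R_{x_2}y,\qquad R_{\{x_1,x_2,x_3\}}=R_{x_1}R_{x_2}^*R_{x_3}+R_{x_3}R_{x_2}^*R_{x_1}. \tag{5.7}$$

The first identity holds because, by (3.4) and (3.2),

$$\{x_1,x_2,y\}=\{y,x_2,x_1\}-\{x_2,y,x_1\}=[x_1,[x_2,y]].$$

In the second, the difference of the two sides is symmetric in $x_1,x_3$. It is also symmetric in $x_1,x_2$, by (3.2) and because $\operatorname{ad}$ is a representation. It is thus totally symmetric. By (5.3) it vanishes on the diagonal, so it is zero.

**The Jordan identity.** It must be shown that every $D(x,y)$ is structural. The maps in $\operatorname{ad}\mathfrak h$ are structural by $H$-invariance, and $P$ is structural by (3.4) and (5.6). Now $D(u,v)$ kills $\mathfrak u$ and maps $\mathfrak v$ to $\mathfrak u$, while $D(v,u)$ does the opposite. Therefore

$$\operatorname{ad}[u,v]=D(u,v)-D(v,u),\qquad[P,\operatorname{ad}[u,v]]=D(u,v)+D(v,u).$$

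So $D(u,v)$ and $D(v,u)$ are structural. Since $D(x,y)-D(y,x)\in\operatorname{ad}\mathfrak h$, it remains, by polarisation and symmetry, to treat $T=D(u_0,u_0)$ with $u_0\in\mathfrak u$.

This map is symmetric and preserves $\mathfrak u$ and $\mathfrak v$. Put $E=R_{u_0}R_{u_0}^*$. By (5.7), $[Tu,v]=E[u,v]+[u,Tv]$. Equivalently,

$$R_{Tx}=\epsilon ER_x+R_xT, \tag{5.8}$$

where $\epsilon=1$ for $x\in\mathfrak u$ and $\epsilon=-1$ for $x\in\mathfrak v$. Let $x_1,x_2,x_3$ lie in the same summand, and write $R_i=R_{x_i}$. From (5.8) and its adjoint,

$$R_{Tx_1}^*R_2-R_1^*R_{Tx_2}+R_1^*R_2T=TR_1^*R_2,$$

$$R_{Tx_1}R_2^*R_3-R_1R_{Tx_2}^*R_3+R_1R_2^*R_{Tx_3}=\epsilon E\,R_1R_2^*R_3+R_1R_2^*R_3\,T.$$

By (5.7), the first line is (3.1) for a triple $(x_1,x_2,y)$ with $y$ in the other summand. Symmetrise the second line in $x_1,x_3$. By (5.7), (5.8) and the injectivity of $R$, the result is (3.1) for $(x_1,x_2,x_3)$. For a triple $(x_1,y,x_2)$, all terms of (3.1) vanish. Hence $T$ is structural.

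**Positivity and simplicity.** The trace form is symmetric and $H$-invariant, and $\operatorname{tr}D(u,v)=0$. It is therefore a multiple of the metric. Take $T$ as above, with $u_0\ne0$. On $\mathfrak v$, it equals $R_{u_0}^*R_{u_0}$, which is positive semidefinite and non-zero. If $Tu=tu$ with $0\neq u\in\mathfrak u$, then (5.8) gives

$$t\operatorname{tr}(R_u^*R_u)=\operatorname{tr}(R_u^*ER_u)+\operatorname{tr}(R_uTR_u^*)\ge0.$$

So $\operatorname{tr}T>0$, and the multiple is positive.

A simple ideal is invariant under every $D(x,y)$, hence under $\mathfrak h$. It is spanned by its own triple products, so by (3.1) it is also invariant under $P$. It must therefore equal $\mathfrak p$. ∎

#### 5.3.2. The classification

This paragraph proves (3) ⇔ (4). Assume (3). By (J2), $M$ is homothetic to $\mathcal D$. Let $\mathfrak s$ be the algebra of (J4).

The identity $I$ and the projection $P$ are commuting symmetric structural maps. They thus lie in a maximal Abelian subspace of the $(-1)$-eigenspace of $\tau$. The joint eigenvalues of $(\operatorname{ad}I,\operatorname{ad}P)$ are $\pm(1,1)$ and $\pm(1,0)$ on $\mathfrak s_{\pm1}$. On $\mathfrak s_0\subset\operatorname{End}\mathfrak p$, they lie among $(0,0)$ and $\pm(0,1)$.

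Order the restricted roots so that $I+P$ is dominant. By this list of eigenvalues, $I$ and $P$ are then both dominant. They are non-zero, take integer values on the roots, and are at most $1$ on the highest root. Each is therefore the fundamental coweight of a simple root which has coefficient $1$ in the highest root. These two simple roots are distinct, since $P\ne I$.

Conversely, take two such simple roots in a real simple Lie algebra, with fundamental coweights $I$ and $P$. Then $I$ defines a grading as in (J4). The eigenvalues of $\operatorname{ad}P$ on $\mathfrak s_1$ are exactly $1$ and $0$, with orthogonal eigenspaces $\mathfrak u$ and $\mathfrak v$. The products in (3.4) would have eigenvalues $2$ and $-1$, so they vanish.

An irreducible root system has two such simple roots only in the following cases [7, Chapter X].

- **Type $A$, of rank at least two.** All nodes qualify. The algebras are $\mathfrak{sl}(p+q,\mathbb F)$ and $\mathfrak e_{6(-26)}$. Up to transposition, they give rows 1 and 6.
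- **Type $D_{n+1}$, with $n\ge3$.** The three end nodes qualify. The algebras are $\mathfrak{so}(n+1,n+1)$ and $\mathfrak{so}(2n+2,\mathbb C)$. If $I$ belongs to the vector node, $\mathfrak s_1$ has roots $\varepsilon_1\pm\varepsilon_j$, and $P$ separates the two roots of each pair. This gives rows 2 and 4. If $I$ belongs to a spin node, the roots of $\mathfrak s_1$ may be written $\varepsilon_i+\varepsilon_j$, and $P$ separates those containing one fixed index from the rest. This gives rows 3 and 5.
- **Type $E_6$.** The two nodes exchanged by the diagram symmetry at the ends of the diagram qualify. The algebras are $\mathfrak e_{6(6)}$ and $\mathfrak e_6(\mathbb C)$. They give rows 7 and 8.

The symmetric spaces attached to these systems and subsystems are listed in [12, §11] and, in dual form, in [10]. They are those of Table 1.

#### 5.3.3. The if part

Assume (3), and identify $M$ with $\mathcal D$. By (J3), the function

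$$\Delta(z,w)=\Delta(z)\,N(z,w)^{1/\gamma}\,\Delta(w) \tag{5.9}$$

is $G$-invariant, and $\Delta(0,w)=\Delta(w)$.

The rules (5.6) follow from (3.4). So $\mathfrak u$ and $\mathfrak v$ are subtriples, and by (J2) the points $z=e^{-u}\cdot o$ and $w=e^v\cdot o$ lie in $\mathfrak u$ and $\mathfrak v$. The same rules give $Q(z)Q(w)=0$ and $D(z,w)^2=0$. Hence $N(z,w)=1$. Since $\Delta$ is even,

$$\Delta(e^ue^v\cdot o)=\Delta(z,w)=\Delta(e^u\cdot o)\,\Delta(e^v\cdot o).$$

Thus $\Delta$ is Pythagorean, and $\Delta^{-a}\mathrm{vol}$ is an $H$-invariant product measure for every real $a$.

It remains to decide when this measure is finite. In the coordinates $t_i$, the positive roots of $M$ are among $t_i\pm t_j$ ($i<j$), $t_i$ and $2t_i$, with respective multiplicities $m_0,m_1,m_2$. The rank and multiplicities are as follows [7, 12], with $\iota=n+1-2r$.

| Row | $r$ | $m_0$ | $m_1$ | $m_2$ |
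|---|---|---|---|---|
| 1 | $\min(p,q)$ | $\delta$ | $\delta(p+q-2r)$ | $\delta-1$ |
| 2 | $2$ | $n-1$ | $0$ | $0$ |
| 3 | $\lfloor(n+1)/2\rfloor$ | $2$ | $2\iota$ | $0$ |
| 4 | $2$ | $2n-2$ | $0$ | $1$ |
| 5 | $\lfloor(n+1)/2\rfloor$ | $4$ | $4\iota$ | $1$ |
| 6 | $1$ | – | $8$ | $7$ |
| 7 | $2$ | $3$ | $4$ | $0$ |
| 8 | $2$ | $6$ | $8$ | $1$ |

In polar coordinates, the total mass is a constant times

$$\int_{t_1>\dots>t_r>0}\ \prod_i(\cosh t_i)^{-a}\prod_{\alpha>0}(\sinh\alpha(t))^{m_\alpha}\,dt.$$

The second product is at most $\exp\sum_i(2m_0(r-i)+m_1+2m_2)t_i$, and is comparable to this quantity away from the walls. The integral is therefore finite exactly when $a>2m_0(r-1)+m_1+2m_2$. This is the value $a_0$ in Table 1, and (1) follows.

Finally, by Lemma 5.3, every Pythagorean function is a power of $\Delta$. By Proposition 2.2, every Herschel–Maxwell law has the form (3.5). ∎

### 5.4. Proof of Theorem 3.2

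The following result is taken from [6]. Consider an irreducible complex bounded symmetric domain of rank $r'$, with characteristic multiplicities $d,b\geq0$ and genus $\kappa=2+d(r'-1)+b$. The complex determinant of $1-D(z,w)+Q(z)Q(w)$ equals $h(z,w)^\kappa$, where $h$ is a polynomial in $z$ and $\bar w$. The kernel $h(z,w)^{-\sigma}$ is positive-definite on the domain whenever $\sigma>d(r'-1)/2$.

The ball $\mathcal D$ is a real form of a complex bounded symmetric domain. That domain is either irreducible or a product of two conjugate irreducible domains [12, §11]. In the second case, let $h$ be the product of the polynomials of the two factors. In both cases, $N=h^\kappa$ on $\mathcal D\times\mathcal D$, and $h^{-\sigma}$ is positive-definite there for $\sigma>d(r'-1)/2$.

By Theorem 3.1, $f$ is a positive multiple of $\Delta^{-a}$. Put $\sigma=\kappa a/\gamma$. By (J3), the law is proportional to $h(z,z)^{(\sigma-\kappa)/2}dz$. The polynomial $h(z,z)$ vanishes on the boundary of the bounded convex set $\mathcal D$, so it is at most a constant times the distance to that boundary. Finiteness of the law therefore requires $(\sigma-\kappa)/2>-1$. Hence

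$$\sigma>\kappa-2\ge d(r'-1)/2.$$

By (5.9), $k_f(z,w)$ is a positive multiple of $\Delta(z)^{-a}\,h(z,w)^{-\sigma}\,\Delta(w)^{-a}$, which is positive-definite. ∎

## Appendix A. Axes which are not essential

Let $L$ be any axis. Decompose $\mathfrak p$ orthogonally into minimal subspaces invariant under $H$ and $P$. Group together those contained in $\mathfrak u$, and those contained in $\mathfrak v$. This gives

$$M=M_+\times M_-\times M_1\times\dots\times M_k,\qquad L=M_+\times\{o\}\times L_1\times\dots\times L_k,$$

where each $L_j$ is an essential axis of $M_j$.

**Proposition A.1.** *A probability measure on $M$ satisfies (P1) and (P2) if and only if it is a product over these factors, where the measures on $M_\pm$ are isotropy-invariant and the measure on each $M_j$ is either $\delta_o$ or one of the laws (3.5).*

*Proof.* Sufficiency is immediate. For necessity, fix $j\in\{1,\dots,k\}$, and let $(u',v')$ be the Lobachevsky coordinates in all the other factors. By (P1), the conditional law of the component $x_j$ given $(u',v')$ is a product measure. Its first marginal depends only on $u'$, and its second only on $v'$.

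The isotropy group of $M_j$ acts trivially on the other factors. By (P2), applied to a countable dense subgroup, the conditional law is almost surely invariant under this group. By Theorem 3.1, it equals $\mu_a$ for some $a\in(a_0,\infty]$, with the convention $\mu_\infty=\delta_o$. If $(M_j,L_j)$ is not in Table 1, only $\delta_o$ is possible.

Either marginal of $\mu_a$ determines $a$. So $a$ is almost surely a function of $u'$ alone, and also of $v'$ alone. These are independent, so $a$ is constant. Thus $x_j$ is independent of all the other components, and has the stated law. Finally, the components in $M_+$ and $M_-$ are independent by (P1), and invariant by (P2). ∎
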